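\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\K{\mathbf{K}}
\def\Q{\mathbf{Q}}
\def\y{\mathbf{y}}
\def\Y{\mathcal{Y}}

\title[Convexity and exact relaxations]{Convexity and exact semidefinite relaxations: elementary proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lasserre proved that the hierarchy of semidefinite relaxations of a convex polynomial program has finite convergence when the Hessian of the objective is positive definite on the feasible set. Earlier proofs invoke the matrix version of Putinar's Positivstellensatz or a local-global principle for sums of squares. We give a proof that uses only Lagrange multipliers, Taylor's formula and the binomial theorem. The point is that the averaged Hessian of the Lagrangian is positive definite on the whole space, so the feasible set can be replaced with a cube. We also reprove Lasserre's theorem that an algebraic certificate of convexity yields a semidefinite representation. This takes a single line segment, and needs no optimality conditions, separation or compactness.
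\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Motivation}
This paper gives simpler proofs of the two principal theorems of Lasserre \cite{L09}. Both concern a basic semi-algebraic set
\begin{equation}\label{setk}
\K:=\{x\in\R^n\::\:g_j(x)\geq0,\quad j=1,\ldots,m\}.
\end{equation}
The first one \cite[Theorem 3.4]{L09} says that the moment approach of \cite{L01} solves the problem
\begin{equation}\label{pb}
f^*=\min\,\{f(x)\::\:x\in\K\}
\end{equation}
in finitely many steps if $f$ and the $-g_j$ are convex polynomials, $\nabla^2f\succ0$ on $\K$, and the Archimedean and Slater conditions hold. The second one \cite[Theorem 4.8]{L09} says that a certain sum of squares (SOS) identity forces $\K$ to be convex and to have an explicit semidefinite representation. (Numbers refer to the arXiv version.)

\subsection*{Background}
I. Finite convergence is obtained from an SOS certificate for $f-f^*$ on $\K$. As this polynomial has a zero in $\K$, Putinar's Positivstellensatz \cite{putinar} does not apply. There are two established ways around this.

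The first is that of \cite{L09}, which follows Helton and Nie \cite{HN}. One writes the Lagrangian as $(X-x^*)^TF(X)(X-x^*)$, checks that $F\succ0$ on $\K$, and invokes the matrix Positivstellensatz of Scherer and Hol \cite{SH}. The difficulty lies in that theorem. Its constructive proofs (see e.g.\ \cite{HN,huang1}) first build penalty terms from the $g_j$ to transfer positivity from $\K$ to a simpler set, and then use an expansion of P\'olya or Bernstein type. The recent results of \DJ ura\v{s}inovi\'c and Lasserre \cite{DL} on strongly convex objectives, and of Huang \cite{huang2} on the order of exactness, also rest on the matrix Positivstellensatz.

The second is due to de Klerk and Laurent \cite{dKL}, who need $\nabla^2f\succ0$ only at the minimizer. They rely on Scheiderer's local-global principle for polynomials with finitely many zeros \cite{scheiderer}. Jeyakumar, Ph\d{a}m and Li \cite{JPL} apply the same tool to the Lagrangian on a sublevel set rather than on $\K$, and obtain certificates in which the $g_j$ have scalar weights.

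II. The proof of the representation theorem in \cite{L09} has several stages. Convexity of $\K$ is deduced from a theorem on supporting hyperplanes. Every linear form is then minimized over $\K$, its Fritz John multipliers are shown to be nondegenerate, and they are used to assemble a certificate of bounded degree. Finally a criterion from \cite{Lsdr} is applied. Nie \cite{nie} treats related certificates, also through supporting hyperplanes and multipliers.

\subsection*{Contribution}
For I, we keep the Lagrangian and the matrix $F$ of \cite{HN,L09}, and remove the Positivstellensatz. The matrix $F(x)$ is an average of Hessians along the segment from $x^*$ to $x$. These are all positive semidefinite, and the one at $x^*$ is positive definite, so $F(x)\succ0$. Helton and Nie use this averaging argument for points of $\K$. Our observation is that it should be used \emph{outside} $\K$. It then gives $F\succ0$ on a whole cube, where a certificate can be read off from the binomial theorem. No penalty terms are needed, and even the scalar form of Putinar's theorem is not used. The expansion on the cube is classical, and we prove it in full (Lemma \ref{bern}). The result is Lasserre's theorem in the stronger form of \cite{dKL}, with an explicit certificate.

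For II, we show directly that the projection of the lifted set equals $\K$. Convexity is then a consequence, and the stages listed above disappear, as does the Archimedean hypothesis. The geometric step is the classical segment argument showing that a closed set with interior points is convex if it is supported at every boundary point (cf.\ \cite[Theorem 1.3.3]{schneider}). We apply it to a point of the relaxation.

\section{Notation and preliminary results}

Write $\Sigma^2[X]$ for the cone of SOS polynomials in $X=(X_1,\ldots,X_n)$. Put $g_0:=1$ and $r_j:=\lceil(\deg g_j)/2\rceil$, and let
\[
Q(g)_r:=\Big\{\sum_{j=0}^m\sigma_jg_j\::\:\sigma_j\in\Sigma^2[X],\ \deg(\sigma_jg_j)\leq2r\Big\},
\qquad Q(g):=\bigcup_rQ(g)_r.
\]
A polynomial is called convex if it is convex on $\R^n$. \emph{Slater's condition} means that there is a point $x_0$ at which all the $g_j$ are positive. The Archimedean condition is the following.

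\begin{ass}\label{arch}
For some $R>0$, the polynomial $R^2-\Vert X\Vert^2$ lies in $Q(g)$. In particular, $\K$ is compact.
\end{ass}

\subsection{The semidefinite relaxations}
Let $r\geq\max(1,r_1,\ldots,r_m)$. A vector $\y=(y_\alpha)_{|\alpha|\leq2r}$ defines a linear functional $L_\y$ on polynomials of degree at most $2r$ by $L_\y(X^\alpha)=y_\alpha$. Let $\Y_r$ be the convex set of all $\y$ such that $y_0=1$ and
\[
M_{r-r_j}(g_j\,\y):=\big(L_\y(g_jX^{\alpha+\beta})\big)_{|\alpha|,|\beta|\leq r-r_j}\succeq0,
\qquad j=0,\ldots,m.
\]
These matrix inequalities say that $L_\y(q^2g_j)\geq0$ whenever $\deg(q^2g_j)\leq2r$. Hence
\begin{gather}
L_\y(p)\geq0\quad\text{for all }\y\in\Y_r\text{ and }p\in Q(g)_r,\label{weak}\\
(x^\alpha)_{|\alpha|\leq2r}\in\Y_r\quad\text{for all }x\in\K.\label{dirac}
\end{gather}
For $2r\geq\deg f$, the relaxation of order $r$ of (\ref{pb}) and its dual are
\[
\Q_r:\ \inf\,\{L_\y(f):\y\in\Y_r\},\qquad
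\Q_r^*:\ \sup\,\{\gamma: f-\gamma\in Q(g)_r\}.
\]

\subsection{Lagrange multipliers}
Beyond calculus and linear algebra, we quote only the Karush--Kuhn--Tucker theorem \cite[Theorems 28.2 and 28.3]{rock}. It states that if $f$ and the $-g_j$ are convex, Slater's condition holds and $x^*$ minimizes $f$ on $\K$, then there is $\lambda\in\R^m_+$ with
\begin{equation}\label{kkt}
\nabla f(x^*)=\sum_{j=1}^m\lambda_j\nabla g_j(x^*),\qquad
\lambda_jg_j(x^*)=0,\quad j=1,\ldots,m.
\end{equation}

\subsection{Expansion on a cube}
For scalar polynomials in one variable, the next lemma goes back to Bernstein \cite{bernstein} and Hausdorff \cite{hausdorff}. Matrix versions on simplices and polytopes appear in \cite{SH,LD,huang1}.

\begin{lemma}\label{bern}
Let $P(U)=\sum_\alpha A_\alpha U^\alpha$ be a symmetric matrix polynomial with $P\succ0$ on $[0,1]^n$. For every large $N$ there are constant matrices $C_k\succ0$ such that
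\begin{equation}\label{expansion}
P(U)=\sum_{k\in\{0,\ldots,N\}^n}C_k\,\prod_{i=1}^n\binom{N}{k_i}U_i^{k_i}(1-U_i)^{N-k_i}.
\end{equation}
\end{lemma}

\begin{proof}
For an integer $0\leq a\leq N$, the binomial theorem gives
\[
t^a=t^a\,\big(t+(1-t)\big)^{N-a}
=\sum_{k=0}^N\Big(\prod_{l=0}^{a-1}\frac{k-l}{N-l}\Big)\binom Nk t^k(1-t)^{N-k}.
\]
Take $N\geq\max(1,\deg P)$ and substitute this for each factor $U_i^{\alpha_i}$ in $P$. The result is (\ref{expansion}) with $C_k=\widetilde P(k/N,1/N)$, where
\[
\widetilde P(u,h):=\sum_\alpha A_\alpha\prod_{i=1}^n\prod_{l=0}^{\alpha_i-1}\frac{u_i-lh}{1-lh}.
\]
The function $\widetilde P$ is continuous near the compact set $[0,1]^n\times\{0\}$, on which $\widetilde P(u,0)=P(u)\succ0$. So all the $C_k$ are positive definite once $N$ is large.
\end{proof}

\section{Finite convergence in the convex case}

\subsection{A certificate on a ball}
For $R>0$ let
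\[
T:=\Sigma^2[X]+(R^2-\Vert X\Vert^2)\,\Sigma^2[X].
\]
This cone is closed under multiplication, because $(R^2-\Vert X\Vert^2)^2$ is a square. It contains the polynomials $R\pm X_i$, by the well-known identity
\begin{equation}\label{faces}
2R\,(R\pm X_i)=(R\pm X_i)^2+\sum_{l\neq i}X_l^2+(R^2-\Vert X\Vert^2).
\end{equation}

\begin{lemma}\label{ball}
Let $p$ be a convex polynomial with $p(x^*)=0$, $\nabla p(x^*)=0$ and $\nabla^2p(x^*)\succ0$ at some $x^*\in\R^n$. Then $p\in T$ for every $R>0$.
\end{lemma}

\begin{proof}
By Taylor's formula, $p(X)=(X-x^*)^TF(X)(X-x^*)$ for the symmetric matrix polynomial
\[
F(X):=\int_0^1(1-t)\,\nabla^2p\big(x^*+t(X-x^*)\big)\,dt.
\]
At any point $x\in\R^n$, the integrand is continuous in $t$, positive semidefinite, and positive definite at $t=0$. Hence $F\succ0$ on all of $\R^n$, and in particular on $[-R,R]^n$.

Apply Lemma \ref{bern} to $F$ in the coordinates $U_i=(R+X_i)/(2R)$, for which $1-U_i=(R-X_i)/(2R)$. This gives matrices $C_k\succ0$ with
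\begin{equation}\label{explicit}
p=\sum_k\,(X-x^*)^TC_k(X-x^*)\,
\prod_{i=1}^n\binom N{k_i}\frac{(R+X_i)^{k_i}(R-X_i)^{N-k_i}}{(2R)^N}.
\end{equation}
Each $(X-x^*)^TC_k(X-x^*)$ is SOS, and each remaining factor lies in $T$ by (\ref{faces}). Therefore $p\in T$.
\end{proof}

\subsection{The strictly convex case}
The hypothesis on the Hessian below holds whenever $\nabla^2f\succ0$ on $\K$. So the theorem contains \cite[Theorem 3.4]{L09}.

\begin{theorem}[Lasserre \cite{L09}; de Klerk and Laurent \cite{dKL}]\label{finite}
Suppose that Assumption \ref{arch} and Slater's condition hold, that $f,-g_1,\ldots,-g_m$ are convex, and that $\nabla^2f(x^*)\succ0$ at a minimizer $x^*$ of $f$ on $\K$. Then
\begin{equation}\label{certif}
f-f^*=\sigma_0+\sigma_1\,(R^2-\Vert X\Vert^2)+\sum_{j=1}^m\lambda_jg_j
\end{equation}
for some $\sigma_0,\sigma_1\in\Sigma^2[X]$ and $\lambda\in\R^m_+$. For every large $r$, both $\Q_r$ and $\Q_r^*$ have optimal solutions, and
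\[
\max\Q_r^*=\min\Q_r=f^*.
\]
\end{theorem}

\begin{proof}
Take $\lambda$ as in (\ref{kkt}) and let $p:=f-f^*-\sum_{j=1}^m\lambda_jg_j$. Then $p$ is convex, $p(x^*)=0$, $\nabla p(x^*)=0$ and $\nabla^2p(x^*)\succeq\nabla^2f(x^*)\succ0$. Lemma \ref{ball} gives (\ref{certif}).

By Assumption \ref{arch}, it follows that $f-f^*\in Q(g)_r$ for every large $r$. So $\gamma=f^*$ is feasible for $\Q_r^*$. By (\ref{dirac}), the vector $((x^*)^\alpha)$ is feasible for $\Q_r$, and its value is also $f^*$. Since $\sup\Q_r^*\leq\inf\Q_r$ by (\ref{weak}), both are optimal.
\end{proof}

This completes the proof of finite convergence. The example and the remarks that follow are not needed for it.

\begin{ex}
Let $f=X^4$, $g_1=X-1$, $g_2=2-X$ and $R=2$. Then $x^*=1$, $\lambda=(4,0)$ and
\[
p=X^4-4X+3=(X-1)^2(X^2+2X+3).
\]
The Hessian $12X^2$ is positive on $\K=[1,2]$ but vanishes inside $[-2,2]$. Its average $F=X^2+2X+3$ is positive everywhere. With $U=(2+X)/4$ and $N=3$,
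\[
F=3(1-U)^3+U(1-U)^2+9U^2(1-U)+11U^3.
\]
\end{ex}

\begin{remark}
The proof bounds the order of exactness. Expanding (\ref{explicit}) with (\ref{faces}) gives $\deg\sigma_0\leq2nN+2$ and $\deg\sigma_1\leq2nN$. So if $R^2-\Vert X\Vert^2\in Q(g)_s$, then every relaxation of order $r\geq nN+s$ is exact. Here $N\geq\max(1,\deg F)$ is any integer for which the explicit matrices $C_k$ are positive semidefinite.
\end{remark}

\begin{remark}
The condition $\nabla^2f(x^*)\succ0$ serves only to ensure $\nabla^2p(x^*)\succ0$. So the same proof gives \cite[Corollary 3.1]{JPL}, where the hypothesis is placed on the Lagrangian. On the other hand, we do use convexity outside $\K$, as assumed in \cite[Theorem 3.4]{L09}. We make no claim about the setting of \cite{DL}, where $f$ is convex only on $\K$.
\end{remark}

\section{Convexity and semidefinite representation}

In this section the $g_j$ need not be concave and $\K$ need not be compact. Fix $d\geq\max(1,r_1,\ldots,r_m)$ and let
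\[
\Omega:=\{(x,\y)\::\:\y\in\Y_d,\quad x_i=L_\y(X_i),\ i=1,\ldots,n\}.
\]
This set is described by linear matrix inequalities. It is a \emph{semidefinite representation} of $\K$ if its projection onto the $x$-coordinates equals $\K$. Lasserre's certificate of convexity \cite[Assumption 4.6]{L09} is the following condition, our $d$ being his $\max_jd_j$.

\begin{ass}\label{geom}
For each $j=1,\ldots,m$ there is an identity
\[
\langle\nabla g_j(Y),X-Y\rangle
=\sum_{k=0}^m\sigma_{jk}(X,Y)\,g_k(X)+\sum_{k=0}^m\psi_{jk}(X,Y)\,g_k(Y)
\]
in $\R[X,Y]$, in which every summand has degree at most $2d$, and all the weights $\sigma_{jk},\psi_{jk}$ except possibly $\psi_{jj}$ are SOS.
\end{ass}

The next result is \cite[Theorem 4.8]{L09}, without its Archimedean hypothesis.

\begin{theorem}\label{sdr}
Suppose that Slater's condition and Assumption \ref{geom} hold, and that $\nabla g_j(b)\neq0$ whenever $b\in\K$ and $g_j(b)=0$. Then $\Omega$ is a semidefinite representation of $\K$. In particular, $\K$ is convex.
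\end{theorem}

\begin{proof}
Let $S$ be the projection of $\Omega$. It is convex, and it contains $\K$ by (\ref{dirac}). Suppose that $x\in S\setminus\K$, and let $x_0$ be a Slater point. The continuous function $\min_{1\leq j\leq m}g_j$ is positive at $x_0$ and negative at $x$, so it vanishes at some point
\[
b=(1-t)\,x_0+t\,x,\qquad0<t<1.
\]
Thus $b\in\K$ and $g_j(b)=0$ for some $j$. The affine polynomial $\ell(X):=\langle\nabla g_j(b),X-b\rangle$ is nonconstant by hypothesis.

Put $Y=b$ in Assumption \ref{geom}. The term with $\psi_{jj}$ vanishes, and the other $g_k(b)$ are nonnegative constants, so $\ell\in Q(g)_d$. By (\ref{weak}), $\ell(z)=L_\y(\ell)\geq0$ for all $(z,\y)\in\Omega$. That is, $\ell\geq0$ on $S$. As $x_0$ is an interior point of $S$ and $\ell$ is nonconstant, $\ell(x_0)>0$. Hence
\[
0=\ell(b)=(1-t)\,\ell(x_0)+t\,\ell(x)>0,
\]
a contradiction. So $S=\K$.
\end{proof}

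\section{Conclusion}
In a convex program, the Lagrange multipliers already account for the shape of the feasible set. What remains is to certify one convex polynomial on a ball, and under a positive definite Hessian the binomial theorem does this. For the representation theorem, it is enough to evaluate the certificate at one boundary point of $\K$. We have not tried to optimize the degree in (\ref{explicit}), and other expansions on the ball may give smaller orders of exactness.

\begin{thebibliography}{99}

\bibitem{bernstein}
S. Bernstein, \emph{Sur la repr\'esentation des polyn\^omes positifs}, Comm. Soc. Math. Kharkov (2) 14 (1915), 227--228.

\bibitem{dKL}
E. de Klerk and M. Laurent, \emph{On the Lasserre hierarchy of semidefinite programming relaxations of convex polynomial optimization problems}, SIAM J. Optim. 21 (2011), 824--832.

\bibitem{DL}
S. \DJ ura\v{s}inovi\'c and J. B. Lasserre, \emph{Finite convergence of the Moment-SOS hierarchy under hidden convexity}, arXiv:2603.00284.

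\bibitem{hausdorff}
F. Hausdorff, \emph{Summationsmethoden und Momentfolgen I}, Math. Z. 9 (1921), 74--109.

\bibitem{HN}
J. W. Helton and J. Nie, \emph{Semidefinite representation of convex sets}, Math. Program. 122 (2010), 21--64.

\bibitem{huang1}
L. Huang, \emph{On the complexity of matrix Putinar's Positivstellensatz}, arXiv:2406.13980.

\bibitem{huang2}
L. Huang, \emph{Quantitative bounds on the exact relaxation order of the sum-of-squares hierarchy}, arXiv:2612.20930.

\bibitem{JPL}
V. Jeyakumar, T. S. Ph\d{a}m and G. Li, \emph{Convergence of the Lasserre hierarchy of SDP relaxations for convex polynomial programs without compactness}, arXiv:1306.6419.

\bibitem{L01}
J. B. Lasserre, \emph{Global optimization with polynomials and the problem of moments}, SIAM J. Optim. 11 (2001), 796--817.

\bibitem{Lsdr}
J. B. Lasserre, \emph{Convex sets with semidefinite representation}, Math. Program. 120 (2009), 457--477.

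\bibitem{L09}
J. B. Lasserre, \emph{Convexity in semialgebraic geometry and polynomial optimization}, SIAM J. Optim. 19 (2009), 1995--2014; arXiv:0806.3784.

\bibitem{LD}
C.-T. L\^e and T.-H.-B. Du, \emph{Handelman's Positivstellensatz for polynomial matrices positive definite on polyhedra}, arXiv:1603.07611.

\bibitem{nie}
J. Nie, \emph{First order conditions for semidefinite representations of convex sets defined by rational or singular polynomials}, Math. Program. 131 (2012), 1--36.

\bibitem{putinar}
M. Putinar, \emph{Positive polynomials on compact semi-algebraic sets}, Indiana Univ. Math. J. 42 (1993), 969--984.

\bibitem{rock}
R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{scheiderer}
C. Scheiderer, \emph{Sums of squares on real algebraic curves}, Math. Z. 245 (2003), 725--760.

\bibitem{SH}
C. W. Scherer and C. W. J. Hol, \emph{Matrix sum-of-squares relaxations for robust semi-definite programs}, Math. Program. 107 (2006), 189--211.

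\bibitem{schneider}
R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, Cambridge University Press, 1993.

\end{thebibliography}

\end{document}
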